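# A Finite Theorem of the Alternative for Hyperbolicity Cones, and Its Exponential Cost in Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a theorem of the alternative, free of regularity assumptions, for a convex set and cones defined by hyperbolic polynomials of total degree $d$ in $n$ variables. It shows that inconsistency can always be certified by $O(n^3d^3\,2^{\min(n,d)})$ values of the polynomials. For $n,d\ge3$, an explicit affine system needs at least $2^{\min(n-2,\lfloor d/3\rfloor)}$ values. Thus hyperbolic programming has no exact certificates of polynomial size if the polynomial is accessed only by evaluation. For affine systems with polynomials given by circuits, short certificates exist in the real number model if and only if they exist for the sign of a lexicographically leading coefficient. The latter question is left open.

## 1. Introduction and Problem Statement

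A real form $f$ on $\mathbb R^n$ is *hyperbolic* with respect to $e\neq0$ if $f(e)>0$ and, for every $x$, the polynomial $s\mapsto f(se-x)$ has only real zeros. These zeros are the *eigenvalues* of $x$, and the number of nonzero ones is its *rank*. The points without negative eigenvalues form the hyperbolicity cone $K(f)$. Positive constants are admitted, with $K(f)=\mathbb R^n$. Our standing *assumptions* are these:

> $e\in\mathbb R^n\setminus\{0\}$ is fixed, and "hyperbolic" refers to $e$ unless stated otherwise;
> $p,q$ are hyperbolic forms, $d:=\deg p+\deg q\ge1$, and $\kappa:=\min(n,d)$;
> $P:=K(p)$, $Q:=K(q)$, and $S\subset\mathbb R^n$ is an arbitrary convex set.

We ask what it takes to prove that the system

$$x\in S,\qquad x\in P,\qquad x\in\operatorname{int}Q \tag{1}$$

has no solution. Linear, second-order cone and semidefinite systems are special cases.

Heinecke and Oettli [7] characterized the inconsistency of such systems for general cones, with no regularity assumption. In their condition the multiplier of the closed constraint depends on a tolerance $\varepsilon$ and on a finite subset of $S$. Each of the resulting inequalities is a finite statement, but infinitely many of them are needed. Can they be replaced by one finite verification, and at what cost?

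For semidefinite systems Ramana [15] gave an exact alternative of polynomial size. It places semidefinite feasibility in $\mathrm{NP}\cap\mathrm{coNP}$ in the real number model. For more general cones, exact alternatives are obtained from facial reduction [3], [10], [13]. They take membership in the polar cone, and in the polars of faces or in tangent spaces, as given. A hyperbolicity cone, however, is specified by its polynomial, and interior point methods work with values and derivatives of that polynomial [6], [16]. Nor can one appeal to a semidefinite representation: it may have to be very large [14], and according to [12] even a lifted one may fail to exist.

We therefore call a finite set $E\subset\mathbb R^n$ a *certificate* for (1) if (1) is inconsistent whenever $p,q$ are replaced by hyperbolic forms of the same degrees that agree with them on $E$. Consider any sound proof procedure which knows $S$, $e$, the degrees and the fact of hyperbolicity, and which otherwise learns about $p,q$ only by evaluating them. The points it evaluates form a certificate, however much guessing and computing it does.

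Theorem 1 is an exact alternative to (1), built from first and second order information on localizations of $pq$ and $q$. Theorem 2 converts it into a certificate with $O(n^3d^32^\kappa)$ points. Theorem 3 shows that exponential size cannot be avoided. Together they determine the worst-case size as $2^{\Theta(\kappa)}$ up to factors polynomial in $n$ and $d$, and as $2^n$ up to such factors when $d\ge3n$. Theorem 4 identifies the corresponding obstacle when circuits for $p,q$ are available.

Localization goes back to [1], and its relation to tangent cones is treated in [17]. Our lower bound combines the classical Hermite–Biehler argument with repeated squaring, as in Khachiyan's example of a semidefinite system having only very large solutions (see [15]). Exponentially large families of hyperbolic perturbations were used in [14] to bound the size of spectrahedral representations.

We write $K^*$ for the cone of linear functionals that are nonnegative on $K$, and "ri" for the relative interior.

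## 2. The general case

We use three known facts about a hyperbolic form $f$ of positive degree.

(F1) $K(f)$ is a closed convex cone whose interior consists of the points with positive eigenvalues. The smallest eigenvalue $\lambda(x)$ is a concave function of $x$ [4].

(F2) For all $x,y$ there are real symmetric matrices $X,Y$ of order $\deg f$ such that, identically in $s,\alpha,\beta$,

$$f(se+\alpha x+\beta y)=f(e)\det(sI+\alpha X+\beta Y). \tag{2}$$

This is the Helton–Vinnikov theorem [8], [9].

(F3) If $w\in K(f)$ has rank $r\ge1$, then the derivative of $f$ of order $\deg f-r$ in direction $e$ is hyperbolic with respect to $w$ ([4] and [11, Lemma 3.1]).

In (2), $\alpha x+\beta y$ and $\alpha X+\beta Y$ have the same eigenvalues. In particular $\|Y\|\le C\|y\|$, with $C$ independent of $x$ and $y$.

Call a linear subspace $V$ *full* for $f$ if it is spanned by $K(f)\cap V$. By (2), adding an element of $K(f)$ to another cannot lower its rank. Hence all points of $\operatorname{ri}(K(f)\cap V)$ have the same rank $r$. If $V$ is full, no point of $V$ has larger rank, because the coefficients of $s^j$ in $f(x+se)$ with $j<\deg f-r$ vanish on an open subset of $V$. We then call $r$ the rank of $V$.

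**Lemma 1.** Let $x\in K(f)$ have rank $r$.

a) The polynomial $f(y+tx)$ has degree at most $r$ in $t$. The coefficient $f_x(y)$ of $t^r$ is a hyperbolic form of degree $\deg f-r$. It is invariant under translation along $x$, and $K(f)\subset K(f_x)$.

b) Fix $\delta>0$. Let $y,t$ vary so that $y-\delta e\in K(f_x)$ and $t/(1+\|y\|^2)\to\infty$. Then eventually $y+tx\in K(f)$, and $f(y+tx)/(t^rf_x(y))\to1$.

*Proof.* In (2) we may take $X=\operatorname{diag}(X_1,0)$, where $X_1$ carries the positive eigenvalues of $x$. Partition $Y$ accordingly. The degree in $t$ is then at most $r$, and

$$f_x(y+se)=f(e)\det X_1\,\det(sI+Y_{22}).$$

This gives hyperbolicity and the inclusion. A shift of $t$ does not change the coefficient of $t^r$, which gives the invariance.

In b) we have $Y_{22}\succeq\delta I$ and $tX_1+Y_{11}=t(X_1+o(1))$. The Schur complement of this block in $tX+Y$ is $Y_{22}+O(\|y\|^2/t)$. Both assertions follow. q.e.d.

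A *chain* for $f$ is a sequence $x_1,\dots,x_j$, $j\ge0$, such that, with $f_0:=f$ and $f_i:=(f_{i-1})_{x_i}$, each $x_i$ lies in $K(f_{i-1})$ and has rank $r_i\ge1$ there. We call $f_j$ an *iterated localization* of $f$. Every step lowers the degree and enlarges the lineality space of the cone, which consists of the points of rank zero. Hence $j\le\min(n,\deg f)$.

A *multiplier* of $f$ is a functional $\nabla\log g(y)$, where $g$ is an iterated localization of $f$ and $y\in\operatorname{int}K(g)$.

**Lemma 2.** a) The multipliers of $f$ are exactly the elements of $K(f)^*$.

b) If $V$ is full for $f$, every linear functional $\ell$ on $V$ that is nonnegative on $K(f)\cap V$ extends to an element of $K(f)^*$.

For the interior of $K(f)^*$, part a) is the usual property of the barrier gradient (see [6]). Part b) also follows from [11].

*Proof.* a) If $x\in K(f)\subset K(g)$, then (2) gives $\langle\nabla\log g(y),x\rangle=\operatorname{tr}(Y^{-1}X)\ge0$.

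Conversely, let $u\in K(f)^*$. Suppose that $u(x)=0$ for some $x\in K(f)$ of positive rank. For $y\in\operatorname{int}K(f_x)$ and large $t$, Lemma 1 gives $u(y)=u(y+tx)\ge0$. Thus $u\in K(f_x)^*$. Repeating this, we reach an iterated localization $g$ such that $u\in K(g)^*$ is positive on $K(g)$ outside its lineality space $L$.

Both $u$ and $g$ are invariant along $L$. On a complement of $L$ we have $u(y)\ge c\|y\|$ for $y\in K(g)$, with some $c>0$. Therefore $u-\log g$ attains its minimum on $\operatorname{int}K(g)$. At a minimizer, $u=\nabla\log g(y)$.

b) Let $r$ be the rank of $V$. If $r=0$, then $\ell=0$. Otherwise take $\bar x\in\operatorname{ri}(K(f)\cap V)$ with smallest positive eigenvalue $1$. Let $x\in V$ and $t>\max(0,-\lambda(x))$. By (2), $x+t\bar x$ has at least $r$ positive eigenvalues. Its rank is at most $r$, so it lies in $K(f)$. Hence

$$\ell(x)\ge\ell(\bar x)\min(0,\lambda(x))\qquad\forall x\in V.$$

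The right-hand side is superlinear on $\mathbb R^n$ and vanishes on $K(f)$. The Hahn–Banach theorem provides the extension. q.e.d.

For subspaces that are not full we need second order information.

**Lemma 3.** Let $g$ be hyperbolic, and let $x\in K(g)$ have rank $r\ge1$. Let $V$ be full for $g_x$, of rank $\rho$, and put $m:=\deg g-r-\rho$. For $w\in V$ let $a(w)$ and $-b(w)$ be the coefficients of $\varepsilon^{\rho+2m}s^m$ and $\varepsilon^{\rho+2m}s^{m-1}$ in

$$g(x+\varepsilon w+\varepsilon^2se),$$

with $b:=0$ if $m=0$. Then:

a) $b=a\Gamma$ for a unique quadratic form $\Gamma$ on $V$, and $\Gamma$ is positive semidefinite.

b) $\Gamma$ vanishes on $K(g)\cap V$.

c) If $x\in V$ and $\Gamma=0$, then $V$ is full for $g$.

*Proof.* a) The forms $a,b$ have degrees $\rho,\rho+2$, and $a(w)$ is the coefficient of $s^m$ in $g_x(w+se)$. Thus $a(w)\neq0$ exactly when $w$ has rank $\rho$ for $g_x$. For such $w$, the matrices representing $x,w$ in (2) can be taken as

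$$X=\begin{pmatrix}X_1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad W=\begin{pmatrix}*&*&B\\ *&W_2&0\\B^T&0&0\end{pmatrix},$$

with diagonal blocks of orders $r,\rho,m$. Here $X_1\succ0$ and $W_2$ is invertible. If $w\in K(g_x)$, then $W_2\succ0$. Put $D:=\operatorname{diag}(I,\varepsilon^{-1/2}I,\varepsilon^{-1}I)$. As $\varepsilon\downarrow0$,

$$D(X+\varepsilon W+\varepsilon^2sI)D\ \longrightarrow\ \begin{pmatrix}X_1&0&B\\0&W_2&0\\B^T&0&sI\end{pmatrix}. \tag{3}$$

Taking determinants, we find $b(w)/a(w)=\operatorname{tr}(B^TX_1^{-1}B)$. Hence $0\le b/a\le C\|w\|^2$ wherever $a\ne0$.

It remains to show that $a$ divides $b$, which is clear if $\rho=0$. Fix $w_0\in\operatorname{ri}(K(g_x)\cap V)$. For $\rho\ge1$, (F3) shows that $a$ is hyperbolic on $V$ with respect to $w_0$. Divide in the coordinate along $w_0$ to get $b=a\Gamma+b'$, where $\Gamma$ is a quadratic form and $b'$ has degree less than $\rho$ in that coordinate. On each line parallel to $w_0$ all zeros of $a$ are real, and $b'/a$ is bounded near them. So this rational function has no poles and vanishes at infinity. Hence $b'=0$.

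b) For $w=w_0$ and a sufficiently large $s=c$, the limit in (3) is positive definite. Thus $x+\varepsilon w_0+c\varepsilon^2e\in K(g)$ for small $\varepsilon>0$. Let $w\in K(g)\cap V$ and $\eta>0$. Replacing $\varepsilon$ by $\varepsilon\eta$ and adding $\varepsilon w$, we obtain for small $\varepsilon$

$$x+\varepsilon(w+\eta w_0)+c\eta^2\varepsilon^2e\in K(g).$$

The point $w+\eta w_0$ has rank $\rho$ for $g_x$. Its limit matrix (3) is therefore positive semidefinite at $s=c\eta^2$, whence $\Gamma(w+\eta w_0)\le mc\eta^2$. Now let $\eta\to0$.

c) Let $w\in\operatorname{ri}(K(g_x)\cap V)$. From $\Gamma(w)=0$ we get $B=0$, so $X+\varepsilon W\succeq0$ for small $\varepsilon>0$. Thus $x$ and $x+\varepsilon w$ belong to $K(g)\cap V$. Such points $w$ span $V$. q.e.d.

If $g$ is an iterated localization of $f$, we call the form $\Gamma$ of Lemma 3 a *curvature form* of $f$ on $V$. Its zero set is a subspace containing $K(f)\cap V$.

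**Theorem 1.** Put $f:=pq$. Statements (i) and (ii) are equivalent.

(i) System (1) is inconsistent.

(ii) There are subspaces $\mathbb R^n=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_\nu$ such that each step is of one of the types

- (A) $V_{i+1}=V_i\cap\ker u$, where $u,u'$ are multipliers of $f$ with $u+u'\le0$ on $S\cap V_i$;
- (B) $V_{i+1}$ is the zero set of a curvature form of $f$ on $V_i$;

and such that

$$S\cap V_\nu=\emptyset,\quad\text{or some nonzero multiplier of }q\text{ vanishes on }V_\nu. \tag{4}$$

*Proof.* Write $K:=K(f)=P\cap Q$.

a) Let (ii) hold, and suppose that $x$ solves (1). If $x\in V_i$, then $x\in V_{i+1}$. For type (A) this holds because $u(x),u'(x)\ge0$ and $u(x)+u'(x)\le0$. For type (B) it is Lemma 3b). Hence $x\in S\cap V_\nu$. Nonzero elements of $Q^*$ are positive on $\operatorname{int}Q$, so this contradicts (4).

b) Let (i) hold. It suffices to show that every subspace $V$ which fails (4) admits a step to a proper subspace.

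*Case 1: $V$ is full for $f$.* Suppose a point of $\operatorname{ri}(K\cap V)$ lay on the boundary of $Q$. A functional supporting $Q$ there would vanish on $K\cap V$, hence on $V$, and (4) would hold by Lemma 2a). So $\operatorname{ri}(K\cap V)\subset P\cap\operatorname{int}Q$, and this set is disjoint from the nonempty convex set $S\cap V$.

Separation in $V$ gives $\ell\ne0$ with $\ell\ge0$ on $K\cap V$ and $\ell\le0$ on $S\cap V$. By Lemma 2, $\ell$ extends to a multiplier $u$ of $f$. Take step (A) with $u'=0$.

*Case 2: $V$ is not full for $f$.* Start with $g:=f$. As long as $K(g)\cap V$ contains a point $x$ of positive rank, consider $g_x$. If $V$ is full for $g_x$, then Lemma 3c) gives a nonzero curvature form, and step (B) applies. Otherwise replace $g$ by $g_x$ and repeat.

If this process ends without a step (B), then $U:=K(g)\cap V$ consists of points of rank zero, so it is a proper subspace of $V$. The restrictions to $V$ of the elements of $K(g)^*$ form a convex cone. By the bipolar theorem its closure is the annihilator of $U$ in $V^*$. A convex set that is dense in a finite-dimensional vector space equals that space. Hence there are $u,u'\in K(g)^*\subset K^*$ with $u|_V=-u'|_V\neq0$. By Lemma 2a) they give a step (A). q.e.d.

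**Remark.** If $f$ is the determinant of a symmetric pencil that is positive definite at $e$, its iterated localizations are constant multiples of determinants of compressed pencils. In that case $\Gamma$ is a version of the curvature term in second order conditions for semidefinite programs [18]. Lemma 3 shows that this term remains a quadratic form when no common matrix representation exists.

## 3. An equivalent formulation by finite sets

Everything that Theorem 1 requires of $p$ and $q$ can be read from polynomially many values of iterated localizations. The next lemma gives the cost of one such value.

**Lemma 4.** Let $x_1,\dots,x_j$ be a chain for a hyperbolic form $f$, with ranks $r_i$, and put $w_i:=2^{j-i+1}-1$. Then for every $v$

$$f\Big(v+\sum_i t^{w_i}x_i\Big)=t^{\sum_ir_iw_i}f_j(v)+\text{lower powers of }t. \tag{5}$$

If $\deg f\le d$, the value $f_j(v)$ is therefore determined by at most $d\,2^j$ values of $f$.

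*Proof.* The coefficients in (5) are polynomials in $v$, so it is enough to treat $v\in\operatorname{int}K(f_j)$. Put $z_i(t):=v+\sum_{l>i}t^{w_l}x_l$ and $w_{j+1}:=0$. Then $\|z_i(t)\|=O(t^{w_{i+1}})$ and $w_i=2w_{i+1}+1$.

Suppose that $z_i(t)-\delta e\in K(f_i)$ for some $\delta>0$ and all large $t$. This is true for $i=j$. Lemma 1b), applied to $z_i-\frac\delta2e$, gives the same property for $i-1$ with $\delta/2$. Applied to $z_i$, it gives $f_{i-1}(z_{i-1})/(t^{r_iw_i}f_i(z_i))\to1$. Multiplying these limits proves (5).

The left-hand side of (5) has degree less than $d\,2^j$ in $t$, so interpolation gives the last assertion. q.e.d.

**Theorem 2.** There is an absolute constant $c$ for which (i) and (ii) are equivalent.

(i) System (1) is inconsistent.

(ii) System (1) has a certificate with at most $c\,n^3d^3\,2^{\kappa}$ points.

*Proof.* Only (i) $\Rightarrow$ (ii) needs proof. Take the data of Theorem 1(ii). They involve at most $2n+1$ multipliers and curvature forms, each with a chain of length at most $\kappa$. For a curvature form we count the point $x$ of Lemma 3 as the last member of the chain. We record the following values.

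1. For each chain member $x_i$, record $d+1$ values of the preceding localization on the line $x_i+\mathbb Re$. They determine the eigenvalues of $x_i$.

2. For a multiplier $\nabla\log g(y)$, record $d+1$ values of $g$ on each of $n$ lines through $y$, whose directions form a basis containing $e$. They determine the eigenvalues of $y$ and the multiplier.

3. For a curvature form, choose a basis $v_1,\dots,v_l$ of $V$ inside $K(g_x)$, and put $v:=\sum v_i$. Record $d+1$ values of $g_x$ on each of the lines $v_i+\mathbb Re$ and $v+\mathbb Re$. They show that $V$ is full for $g_x$, and they determine $\rho$. For each point $w=v+v_i+v_j$, $i\le j$, record also $(d+1)^2$ values that determine the polynomial $g(x+\alpha w+\beta e)$. These points $w$ have rank $\rho$, so we obtain $\Gamma(w)=b(w)/a(w)$. Since the vectors $v/2+v_i$ form a basis, these numbers determine $\Gamma$.

Altogether we have recorded $O(n^3d^2)$ values of iterated localizations of $pq$ or $q$. Replace each by the at most $d\,2^\kappa$ interpolation points of Lemma 4, and let $E$ be the resulting set.

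Let $\tilde p,\tilde q$ be hyperbolic forms of the same degrees that agree with $p,q$ on $E$. Suppose an initial part of one of our chains is also a chain for the new form, with the same ranks. By Lemma 4, the old and new localizations at that depth take the same recorded values. By item 1 the next member then continues the chain, with the same rank. By induction all chains and all recorded values are preserved.

By items 2 and 3, the same subspaces, multipliers and curvature forms satisfy Theorem 1(ii) for $\tilde p,\tilde q$. So $E$ is a certificate. q.e.d.

**Remarks**

1) Let $q=1$, and let (1) be inconsistent. For a finite $\mathcal W\subset S$, the theorem of Heinecke and Oettli provides $u\in P^*$ negative on $\mathcal W$. Adding a small positive multiple of $\nabla\log p(e)$ preserves this and makes $u$ positive at all points of $P$ of positive rank. The proof of Lemma 2a) then gives $u=\nabla\log p(y)$, with no localization. So $nd+1$ evaluations certify $\operatorname{conv}\mathcal W\cap P=\emptyset$. Any exponential cost comes from passing to all of $S$.

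2) Suppose $p$ is known to be the determinant of a symmetric pencil of order $d$. Then $nd(d+1)/2+1$ points identify it among all such determinants. Indeed, consider the complex pencils whose determinant differs from $p$ but agrees with it at the points chosen so far. A generic further point lowers the dimension of this constructible set. Within the class of semidefinite systems, therefore, polynomially many evaluations always suffice.

## 4. The affine case

We now show that the exponential factor is necessary, even for an affine $S$ and a single cone.

**Theorem 3.** Let $n,d\ge3$ and $k:=\min(n-2,\lfloor d/3\rfloor)$. There are a hyperbolic form $p$ of degree $d$ on $\mathbb R^n$ and an affine subspace $S$ with $S\cap K(p)=\emptyset$ that have the following property. For every set $E$ of fewer than $2^k$ points there are hyperbolic forms $\tilde p$ of degree $d$, arbitrarily close to $p$, with

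$$\tilde p=p\ \text{ on }E,\qquad S\cap\operatorname{int}K(\tilde p)\ne\emptyset .$$

Hence every certificate for $S\cap K(p)=\emptyset$, or merely for $S\cap\operatorname{int}K(p)=\emptyset$, has at least $2^k$ points.

The proof uses a large family of hyperbolic forms in which one coefficient decides consistency. We include a parameter $M$ for use in Section 5. Theorem 3 needs only $M=1$.

Let $k,M\ge1$, $N:=kM$ and $\omega:=N+\mathrm i$. On $\mathbb R^{k+2}$ use coordinates $(t_1,\dots,t_k,s,h)$, with $e$ the unit vector of the coordinate $s$. Put $t_{k+1}:=0$ and

$$\sigma:=s+\omega h,\qquad \tau_j:=t_j+\sigma,\qquad C_j:=\sigma^2\tau_j-\sigma t_{j+1}^2,\qquad S:=\{s=0,\ h=1\}.$$

Call a monomial in $\tau_1,\dots,\tau_k$ *admissible* if it is a product of $N$ factors, $M$ of them assigned to each index $j\le k$, where a factor assigned to $j$ is

- $\tau_j$ (first kind), or
- one of $1,\tau_{j+1},\tau_{j+1}^2$ (second kind), only $1$ being allowed for $j=k$.

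Let $R$ be a complex linear combination of admissible monomials, and let $\|R\|$ be the sum of the moduli of its coefficients. For real arguments define

$$A:=\prod_{j=1}^kC_j^M+\omega^{2N}h^{3N}R(\tau/h),\qquad p_R:=\operatorname{Im}\big(\omega^{2N}\bar A\big). \tag{6}$$

Since $\deg R\le2N$, the second term of $A$ is a polynomial divisible by $h$. Thus $p_R$ is a real form of degree $3N$.

**Lemma 5.** Let $\|R\|\le\frac14(2|\omega|^2)^{-N}$, and let $c$ be the coefficient of $(\tau_1\cdots\tau_k)^M$ in $R$. Then $p_R$ is hyperbolic. If $\operatorname{Im}c\ge0$, then $S\cap K(p_R)=\emptyset$. If $\operatorname{Im}c<0$, then $S\cap\operatorname{int}K(p_R)\ne\emptyset$.

*Proof.* a) *Estimates.* Let $h=1$, let $t$ be real, and let $s$ be complex with $\operatorname{Im}s\ge0$. Then $\operatorname{Im}\sigma\ge1$. The number

$$\zeta_j:=C_j/\sigma^2=t_j+\sigma-t_{j+1}^2/\sigma$$

has imaginary part $(1+t_{j+1}^2/|\sigma|^2)\operatorname{Im}\sigma$. So $C_j\neq0$, and $\varphi_j:=\arg\zeta_j\in(0,\pi)$ satisfies

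$$\sin\varphi_j\ge\frac{|\sigma|^2+t_{j+1}^2}{|C_j|}.$$

We also have $1\le|\tau_{j+1}|^2\le2(|\sigma|^2+t_{j+1}^2)$. It follows that

$$\Big|\frac{\tau_j}{C_j}-\frac1{\sigma^2}\Big|=\frac{t_{j+1}^2}{|\sigma C_j|}\le\sin\varphi_j,\qquad \Big|\frac{\tau_{j+1}^{\,l}}{C_j}\Big|\le2\sin\varphi_j\quad(l=0,1,2). \tag{7}$$

In particular each factor of an admissible monomial, divided by its $C_j$, has modulus at most $2$. Therefore

$$A=(1+G)\prod_jC_j^M,\qquad\text{where}\quad G:=\omega^{2N}R(\tau)\Big/\prod_jC_j^M,\quad |G|\le\tfrac14 .$$

b) *Hyperbolicity.* For real $t$ and $h=1$, $A$ is monic of degree $3N$ in $s$. By a), all its zeros lie in the open lower half-plane. As $s$ runs through $\mathbb R$, it therefore has a continuous argument $\Phi(t,s)$ which decreases strictly from $3N\pi$ to $0$.

Put $\Theta:=2N\arg\omega$. Since $0<\arg\omega<1/N$, we have $0<\Theta<\pi$. Now

$$p_R(t,s,1)=|\omega|^{2N}|A|\,\sin(\Theta-\Phi(t,s))$$

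has $3N$ real zeros in $s$, and $p_R(e)=\operatorname{Im}\omega^{2N}>0$. Reality of the zeros extends to $h\ne0$ by homogeneity and to $h=0$ by continuity. So $p_R$ is hyperbolic.

The largest zero occurs at $\Phi=\Theta$. Hence $(t,s,1)$ lies in $K(p_R)$ exactly when $\Phi(t,s)\le\Theta$, and in the interior exactly when $\Phi(t,s)<\Theta$.

c) *Consistency.* Put $\varphi:=M\sum_j\varphi_j>0$. With the principal argument,

$$\Phi=2N\arg\sigma+\varphi+\arg(1+G),$$

because both sides are continuous arguments of $A$ that tend to $0$ as $s\to+\infty$.

Now let $s=0$, so that $\sigma=\omega$. By (7) and telescoping, $\prod_j(\tau_j/C_j)^M$ differs from $\omega^{-2N}$ by at most $2^N\varphi$. Every other admissible monomial has a factor of the second kind, so its quotient by $\prod_jC_j^M$ has modulus at most $2^N\varphi$. Hence $|G-c|\le\varphi/4$.

Both $G$ and $c$ lie in the disc $|z|\le\frac14$, on which $\arg(1+z)$ has Lipschitz constant at most $\frac43$. We obtain

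$$\tfrac23\varphi+\arg(1+c)\ \le\ \Phi(t,0)-\Theta\ \le\ \tfrac43\varphi+\arg(1+c). \tag{8}$$

If $\operatorname{Im}c\ge0$, the left-hand side is positive for all $t$, so $S$ misses the cone.

Let $\operatorname{Im}c<0$. For fixed $t_{j+1}$ we have $\varphi_j\to0$ as $t_j\to+\infty$. Choosing $t_k,t_{k-1},\dots,t_1$ large in this order makes $\varphi$ as small as we please. The right-hand side of (8) then becomes negative. q.e.d.

We order monomials lexicographically, the variable with the smallest index being the most significant.

**Lemma 6.** Let $M=2^{\beta-1}$ and $k=l\beta$, with integers $l,\beta\ge1$. Let the polynomial $F$ and the monomial $\tau^\mu$ involve only $\tau_\beta,\tau_{2\beta},\dots,\tau_{l\beta}$, with degree at most $M$ in each. Suppose that no monomial of $F$ exceeds $\tau^\mu$. Then all monomials of $(\tau_1\cdots\tau_k)^M\tau^{-\mu}F$ are admissible.

*Proof.* Such a monomial has exponents $M+\delta_j$. Here $|\delta_j|\le M$, we have $\delta_j=0$ unless $\beta$ divides $j$, and the first nonzero $\delta_j$, if any, is negative. Define

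$$a_0:=0,\qquad a_j:=\min(M,\,2a_{j-1}-\delta_j).$$

These numbers vanish before the first nonzero $\delta_j$, and there $a_j\ge1$. During the next $\beta-1$ steps they double until they reach $M$, and afterwards they stay at $M$. So $0\le a_j\le M$ for all $j$.

Assign to the index $j$ exactly $M-a_j$ factors of the first kind. The remaining exponent of $\tau_j$ is $\delta_j+a_j=\min(M+\delta_j,2a_{j-1})$, which lies between $0$ and $2a_{j-1}$. It can be distributed over the $a_{j-1}$ factors of the second kind assigned to $j-1$. q.e.d.

*Proof of Theorem 3.* First let $n=k+2$ and $d=3k$. Take $M=\beta=1$, and let $p:=p_0$ be the form (6) with $R=0$. By Lemma 5, $S\cap K(p)=\emptyset$.

Let $|E|<2^k$. Each point of $E$ with $h\neq0$ gives a point $\tau/h\in\mathbb C^k$. The complex polynomials of degree at most one in each of $k$ variables form a space of dimension $2^k$. So some nonzero $F$ in this space vanishes at all these points. Let $\tau^\mu$ be its largest monomial, and normalize its coefficient to $1$. Put

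$$R:=-\mathrm i\,\eta\,\tau_1\cdots\tau_k\,\tau^{-\mu}F,\qquad\eta>0.$$

For small $\eta$, Lemmas 6 and 5 apply with $c=-\mathrm i\eta$. Thus $\tilde p:=p_R$ is hyperbolic, and $S$ meets the interior of its cone. The second term of $A$ in (6) vanishes on $E$, including the points with $h=0$. So $\tilde p=p$ on $E$. Moreover $\tilde p\to p$ as $\eta\to0$.

For general $n,d$, add variables on which nothing depends, and multiply all forms by $(s+h)^{d-3k}$. The additional eigenvalues equal $1$ on $S$, so the conclusions persist. q.e.d.

**Remarks**

1) Gradients, Hessians and eigenvalues are obtained from polynomially many values by interpolation along lines. So is membership in $K(p)$ or in one of its derivative cones. Admitting these operations lowers the bound only by a polynomial factor.

2) Suppose a general construction attaches to every affine hyperbolic system an exact alternative system, of whatever form. If it can be set up, and a solution checked, with $T(n,d)$ evaluations and no other access to the polynomial, then $T(n,d)\ge2^k$.

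3) The bound does not apply to alternatives that take membership in the polar cone as a primitive operation. It does show what that operation can cost. In Theorem 3, separation gives a nonzero $u\in K(p)^*$ with $u\le0$ on $S$, and $u\notin K(\tilde p)^*$. So even the verification of this classical multiplier needs $2^k$ evaluations.

## 5. Characterization for forms given by circuits

We work in the real number model of [2], with division-free arithmetic circuits that may contain real constants. A problem with a promise belongs to $\mathrm{NP}_{\mathbb R}$ if there is a polynomial-time verifier which, on inputs satisfying the promise, accepts some real witness exactly when the answer is yes. Consider two problems.

*Inconsistency.* The input consists of circuits for $p,q$, their degrees in unary, the vector $e$, and an affine subspace $S$. It is promised that $p,q$ are hyperbolic forms of these degrees. Is (1) inconsistent?

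*Leading coefficient.* The input consists of a circuit for a real polynomial $F(t_1,\dots,t_l)$, an integer $m\geq 1$ in unary, and $\mu\in\{0,\dots,m\}^l$. It is promised that $F$ has degree at most $m$ in each variable and has no monomial exceeding $t^\mu$. Is the coefficient of $t^\mu$ nonnegative?

A solution of (1) can be checked in polynomial time. So statement (i) below is the extension of Ramana's $\mathrm{NP}\cap\mathrm{coNP}$ theorem to hyperbolic programming. Statement (ii) involves neither convexity nor hyperbolicity.

**Theorem 4.** Statements (i) and (ii) are equivalent.

(i) *Inconsistency* belongs to $\mathrm{NP}_{\mathbb R}$.

(ii) *Leading coefficient* belongs to $\mathrm{NP}_{\mathbb R}$.

The equivalence remains true if (i) is restricted to $q=1$, or to $p=1$.

*Proof.* a) We reduce *Leading coefficient* to *Inconsistency*. Let $M=2^{\beta-1}$ be the least power of two with $M\ge m$, and put $k:=l\beta$. Rename the variables of $F$ as in Lemma 6.

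An upper bound for $\|F\|$ is found by running the circuit at $(1,\dots,1)$, with constants replaced by their moduli and subtractions by additions. So we can compute $\eta>0$ such that

$$R:=\mathrm i\,\eta\,(\tau_1\cdots\tau_k)^M\tau^{-\mu}F$$

satisfies the hypothesis of Lemma 5. The homogeneous parts of $R$ are obtained by interpolation from $R(j\tau)$, $j=0,\dots,2N$. Hence (6) gives, in polynomial time, a real circuit for $p_R$.

By Lemma 5, the coefficient of $t^\mu$ is nonnegative if and only if $S\cap K(p_R)=\emptyset$, and also if and only if $S\cap\operatorname{int}K(p_R)=\emptyset$. Thus either restricted form of (i) implies (ii).

b) Assume (ii). The verifier guesses the data of Theorem 1(ii), the chains with their ranks, and the auxiliary bases and $O(n^3d^2)$ values listed in the proof of Theorem 2. If these values are correct, all conditions can be checked by interpolation, sign tests on coefficients, and linear algebra.

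It remains to verify claims of the form $f_j(v)=\gamma$, where $f$ is $pq$ or $q$. For $j=0$ this is direct evaluation. If $x_1,\dots,x_j$ is a chain with ranks $r=(r_1,\dots,r_j)$, consider

$$F_v(t):=f(v+t_1x_1+\dots+t_jx_j).$$

Repeated use of Lemma 1a) shows that $F_v$ has no monomial exceeding $t^r$, and that the coefficient of $t^r$ is $f_j(v)$. So the claim is verified by applying (ii) to both polynomials $\pm(F_v-\gamma t^r)$.

These tests are made in order of increasing depth. The values at depths below $j$ establish that $x_1,\dots,x_j$ is a chain with the stated ranks. The promise therefore holds whenever a test at depth $j$ is reached. By Theorem 1, the verifier accepts some witness exactly when (1) is inconsistent. q.e.d.

We do not know whether the two statements of Theorem 4 hold. Passing to a lexicographically leading coefficient is a case of the Newton degenerations whose effect on circuit size is studied in [5]. Theorem 3 shows that a proof of (i) would have to use the circuits for more than evaluation.
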